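# The Least Upper Bound on the Number of Hidden Neurons in Feedforward Networks with Bounded Analytic Activation Functions

Claude

*Autonomous unpublished manuscript*

**Abstract—** Huang and Babri proved that a single-hidden layer feedforward network (SLFN) with $N$ hidden neurons can learn any $N$ distinct samples exactly, provided that its activation function is bounded, is nonlinear, and has a limit at one infinity. This paper asks how many of these neurons are needed when the activation function is regular. For networks with one output, we prove that $\lceil N/2\rceil+1$ hidden neurons suffice for every real-analytic function in that class. No monotonicity is assumed, and the inputs need not be in general position. The Gaussian function and the function $1/(1+x^2)$ require at least $\lfloor N/2\rfloor+1$ neurons. Hence the least upper bound over the analytic members of the class is exactly $N/2+1$ for even $N$, and is determined to within one neuron for odd $N$. We also prove that $\lceil 2N/3\rceil$ neurons suffice for every infinitely differentiable nonpolynomial activation function, unless it is the sum of a polynomial and one exponential. These exceptions need $N-O(1)$ neurons.

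**Index Terms—** Activation functions, feedforward networks, hidden neurons, interpolation, least upper bound.

## I. INTRODUCTION

A network trained on a finite set of samples must be large enough to represent them. Universal approximation theorems such as [4] show that almost any activation function can be used, but they do not give the size required. For SLFN's, the basic quantity is the number of hidden neurons which guarantees zero error on every set of $N$ distinct samples.

For the signum function, $N$ hidden neurons (including the output bias) are sufficient [2], [3]. Huang and Babri [1] extended this bound to all bounded nonlinear functions with a limit at one infinity. The same bound holds for continuous nonpolynomial functions [5, Th. 5.1], and for locally integrable functions that are not almost everywhere polynomial [6]. The survey [7] describes the theorem in [5] as apparently the only general result on this problem.

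Smaller bounds have been obtained under two kinds of restrictions. The first is on the inputs. For generic inputs in $\mathbf R^n$, $O(\lceil N/n\rceil)$ neurons suffice for the rectified linear function [9] and for a wide class of other functions [10]. These results do not cover arbitrary inputs, such as collinear ones. The second is on the shape of the activation function. Sontag [8] showed that $N/2+O(1)$ neurons suffice for a continuous function with two unequal limits at the infinities and a nonzero derivative at some point. His construction uses steep neurons as steps. It does not apply to bell-shaped functions, to wavelets, or to functions with a limit at only one infinity.

Huang and Babri remark that their networks may be redundant, but they do not pursue a least upper bound (LUB). Over their whole class the bound $N$ cannot be lowered, for the simple reason that the class contains step functions. This leaves the following question. *What is the least number of hidden neurons that suffices for every set of $N$ samples and for every regular function in their class?*

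In this paper we answer the question for real-analytic functions and one output neuron. The LUB is $N/2+1$ for even $N$, and it is $(N+1)/2$ or $(N+3)/2$ for odd $N$. The upper bound also holds for unbounded functions such as softplus, GELU, SiLU, and Mish. We then determine all smooth nonpolynomial functions for which the bound $N$ is asymptotically sharp.

The proof works with the derivatives of the network output at one point. Its main step shows that two neurons, placed on opposite sides of an asymmetric peak of a derivative of the activation function, account for four consecutive derivatives of the output. A limit at one infinity guarantees that such peaks exist.

## II. PRELIMINARIES

### A. The Least Upper Bound Problem

Consider $N$ samples $(\mathbf x_l,t_l)$, where the inputs $\mathbf x_l\in\mathbf R^n$ are distinct and $t_l\in\mathbf R$. An SLFN with $K$ hidden neurons and activation function $g$ learns them with zero error if

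$$\sum_{i=1}^K\beta_i\,g(\mathbf w_i\cdot\mathbf x_l+b_i)=t_l,\qquad l=1,\dots,N. \tag{1}$$

As in [1], there is no separate output bias. Let $L_g(N)$ be the least $K$ for which (1) is solvable for every set of $N$ samples. Clearly $L_g(N)$ is nondecreasing in $N$.

The number $L_g(N)$ does not depend on $n$. Indeed, distinct inputs have distinct projections on a suitable line [1, Lemma 2.3], and the inputs may themselves lie on a line. We therefore take $n=1$, and call

$$F(x)=\sum_{i=1}^K\beta_i\,g(w_ix+b_i)$$

a *$K$-neuron network*. In Sections II and III, $g$ is always smooth, meaning infinitely differentiable on $\mathbf R$. "Analytic" means real-analytic on $\mathbf R$. We write

$$\mu_j(F)=F^{(j)}(0)=\sum_{i=1}^K\beta_iw_i^j\,g^{(j)}(b_i),\qquad j\ge0. \tag{2}$$

*Definition:* Let $S$ be a finite nonempty set of nonnegative integers. A *$K$-neuron block on $S$* is a family $F_y$, $y\in[-1,1]^S$, of $K$-neuron networks whose weights and thresholds depend continuously on $y$, such that

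$$y_j\,\mu_j(F_y)>0\qquad\text{whenever } j\in S \text{ and } |y_j|=1. \tag{3}$$

The block is *active at* an order $c\notin S$ if $\mu_c(F_y)\neq0$ for all $y$.

By compactness, the left side of (3) has a positive lower bound on each face of the cube. Two operations preserve a block and the orders at which it is active: division by a positive continuous function of $y$, and replacement of $F_y$ by $-F_{-y}$. Thus a block active at $c$ can be normalized so that $\mu_c\equiv1$, or so that $\mu_c\equiv-1$.

A *peak* of a function $\psi$ is a local maximum point $b_0$ of $|\psi|$ with $\psi(b_0)\ne0$. The peak is *symmetric* if $\psi(b_0+h)=\psi(b_0-h)$ for all $h\in\mathbf R$, and *asymmetric* otherwise.

### B. Necessary Lemmas

We use the Poincaré–Miranda theorem [12]: a continuous map $P:[-1,1]^N\to\mathbf R^N$ has a zero if $y_jP_j(y)\ge0$ whenever $|y_j|=1$.

**Lemma 2.1:** If there is a $K$-neuron block on $\{0,\dots,N-1\}$, then $L_g(N)\le K$.

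*Proof:* Let $F_y$ be the block, and let $(x_l,t_l)$ be the samples. Regard $t$ as the function $x_l\mapsto t_l$. For a function $f$ on the inputs, let $D_jf=j!\,f[x_1,\dots,x_{j+1}]$, where the brackets denote a divided difference. For $\varepsilon>0$ define the continuous functions

$$P_j(y)=\varepsilon^{-j}D_j\big(F_y(\varepsilon\,\cdot)-\varepsilon^Nt\big),\qquad 0\le j\le N-1.$$

By the mean value theorem for divided differences,

$$P_j(y)=F_y^{(j)}(\varepsilon\xi)-\varepsilon^{N-j}D_jt$$

for some $\xi$ between the smallest and the largest input. Hence $P_j(y)\to\mu_j(F_y)$ uniformly in $y$ as $\varepsilon\to0$.

By (3), the Poincaré–Miranda theorem applies for small $\varepsilon$, and gives a $y$ at which all $P_j$ vanish. Newton's interpolation formula then gives $F_y(\varepsilon x_l)=\varepsilon^Nt_l$ for all $l$. Thus the $K$-neuron network $\varepsilon^{-N}F_y(\varepsilon x)$ learns the samples. □

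The next lemma joins two blocks by placing them at very different scales. The device is of the same kind as Viro's patchworking of polynomials [13].

**Lemma 2.2:** Let $F$ be a $K$-neuron block on $\{0,\dots,a-1\}$, and let $G$ be a $K'$-neuron block. Suppose that either

1. $G$ is a block on $\{a+1,\dots,c-1\}$, and both $F$ and $G$ are active at $a$; or
2. $G$ is a block on $\{a,\dots,c-1\}$.

Then there is a $(K+K')$-neuron block on $\{0,\dots,c-1\}$. It can be chosen active at $c$ if $G$ is active at $c$.

In the first case, the order $a$ is gained without an additional neuron.

*Proof:*

*Case 1:* Normalize the blocks so that $\mu_a(F_y)\equiv1$ and $\mu_a(G_{y'})\equiv-1$. For $z\in[-1,1]$ and $\lambda>0$, put

$$E_{y,z,y'}(x)=(2+z)\lambda^{-a}F_y(\lambda x)+2G_{y'}(x).$$

Then

$$\mu_j(E_{y,z,y'})=(2+z)\lambda^{j-a}\mu_j(F_y)+2\mu_j(G_{y'}). \tag{4}$$

For $j=a$ this equals $z$, so (3) holds in the coordinate $z$. Now let $\lambda\to0$. For $j<a$, the first term of (4) dominates uniformly on the faces $|y_j|=1$. For $a<j\le c$, it tends to zero uniformly on the whole cube. Hence, for small $\lambda$, the family $E$ satisfies (3) in every coordinate, and it is active at $c$ if $G$ is.

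*Case 2:* Put $E_{y,y'}(x)=\lambda^{1/2-a}F_y(\lambda x)+G_{y'}(x)$. In $\mu_j(E_{y,y'})$, the factor multiplying $\mu_j(F_y)$ tends to infinity for $j<a$ and to zero for $j\ge a$. The same argument applies. □

**Lemma 2.3:**

1. Let the weights and thresholds of a $K$-neuron network depend smoothly on a vector $\eta$. Suppose that at $\eta=0$ the map $\eta\mapsto(\mu_j)_{j\in S}$ vanishes and has rank $|S|$. Then there is a $K$-neuron block on $S$. It can be chosen active at any finitely many orders $c$ for which $\mu_c\ne0$ at $\eta=0$.
2. If $g$ is not a polynomial, there is a one-neuron block on $\{a\}$ for every $a\ge0$.
3. If $g$ is analytic and not a polynomial, and $g^{(a)}$ has a peak $b_0$, there is a one-neuron block on $\{a+1\}$ active at $a$. If $g^{(a+2)}(b_0)\ne0$, it can be chosen active at $a+2$ as well.

*Proof:* For 1), take a small $\delta>0$. The inverse function theorem gives a continuous $\eta(y)$ near zero with $\mu_j=\delta y_j$ for $j\in S$. Activity follows by continuity.

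For 2), choose $b$ with $g^{(a)}(b)\ne0$ and take $F_y(x)=y\,g(x+b)/g^{(a)}(b)$.

For 3), the analytic function $g^{(a+1)}$ has an isolated zero at $b_0$ and changes sign there. Take $F_y(x)=\pm g(x+b_0+\delta y)$, with $\delta$ small and the appropriate sign. □

We next introduce normalized neurons. Fix $j\ge0$ and put $\psi=g^{(j)}$. At points $b$ where $\psi\psi'\ne0$, define

$$w=\frac{\psi}{\psi'},\qquad s=\frac{\psi\psi''}{(\psi')^2},\qquad v=\frac{\psi^2\psi'''}{(\psi')^3},\qquad u=\frac{g^{(j-1)}\psi'}{\psi^2}, \tag{5}$$

where $u$ is used only for $j\ge1$. By (2), the neuron

$$f_b(x)=\frac{g(w(b)x+b)}{w(b)^j\,\psi(b)}$$

satisfies

$$(\mu_{j-1},\mu_j,\mu_{j+1},\mu_{j+2},\mu_{j+3})(f_b)=(u,1,1,s,v). \tag{6}$$

Differentiating (5) with respect to $b$ gives

$$w'=1-s,\qquad ws'=v+s-2s^2,\qquad wu'=1+(s-2)u. \tag{7}$$

Perturb $f_b$ to the neuron $(1+\eta_1)f_b((1+\eta_2)x+\eta_3)$. At $\eta=0$, the three partial derivatives of $\mu_p$ are $\mu_p(f_b)$, $p\,\mu_p(f_b)$, and $\mu_{p+1}(f_b)$. Arrange them as rows, with columns $p=j,j+1,j+2$, and subtract $j$ times the first row from the second. The result is

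$$J=\begin{bmatrix}1&1&s\\0&1&2s\\1&s&v\end{bmatrix},\qquad \det J=v+s-2s^2=ws'. \tag{8}$$

**Lemma 2.4:** Let $g$ be analytic and $j\ge1$. If $g^{(j)}$ has an asymmetric peak, then there is a two-neuron block on $\{j,j+1,j+2\}$ which is active at both $j-1$ and $j+3$.

*Proof:* Let $b_0$ be the asymmetric peak of $\psi=g^{(j)}$. Since $\psi$ is not constant,

$$\psi(b_0+h)=\psi(b_0)\big(1-\gamma h^k+O(h^{k+1})\big) \tag{9}$$

with $\gamma>0$ and $k\ge2$ even. Thus $\psi\psi'\neq0$ in a punctured neighborhood of $b_0$, and $s$ has a pole at $b_0$:

$$s(b_0+h)=-\frac{k-1}{\gamma k}\,h^{-k}\,(1+O(h)).$$

Consequently $s'\ne0$ near $b_0$, and $s\to-\infty$ from both sides. On some interval $(-\infty,\sigma_0)$, the function $s$ therefore has two analytic inverse branches

$$b_-(\sigma)<b_0<b_+(\sigma),$$

both tending to $b_0$ as $\sigma\to-\infty$.

Write $\psi_\pm,w_\pm,u_\pm,v_\pm$ for the values of $\psi,w,u,v$ at $b_\pm(\sigma)$, and put $q_\pm=v_\pm+\sigma-2\sigma^2$. All these are analytic functions of $\sigma$. By (7), $q_\pm$ is the value of $ws'$ at $b_\pm$, so it is nonzero. The chain rule and (7) give

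$$\frac{d\log|\psi_\pm|}{d\sigma}=\frac1{q_\pm},\qquad \frac{d\log|w_\pm|}{d\sigma}=\frac{1-\sigma}{q_\pm},\qquad \frac{db_\pm}{d\sigma}=\frac{w_\pm}{q_\pm}, \tag{10}$$

$$q_\pm\frac{du_\pm}{d\sigma}=1+(\sigma-2)u_\pm. \tag{11}$$

We first show that $v_+\not\equiv v_-$, or equivalently $q_+\not\equiv q_-$. Suppose that $q_+\equiv q_-$. By the first equation of (10), $\psi_+/\psi_-$ is constant, and letting $\sigma\to-\infty$ shows that the constant is one. By the second equation, $w_+=Cw_-$ for a constant $C$. The third equation and the limit $\sigma\to-\infty$ then give

$$b_+-b_0=C(b_--b_0).$$

Hence $C<0$, and $\psi(b_0+Ch)=\psi(b_0+h)$ for all small $h<0$. From (9) we get $C^k=1$, so $C=-1$. By analyticity the peak is symmetric, which is a contradiction.

We next show that $u_+\not\equiv u_-$. Suppose that both equal a function $U$. By (11), $(q_+-q_-)\,dU/d\sigma\equiv0$. Both factors are analytic and the first is not identically zero, so $U$ is constant. Then (11) gives $1+(\sigma-2)U\equiv0$, which is impossible for a constant $U$.

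Thus the analytic functions $u_+-u_-$ and $v_+-v_-$ have only isolated zeros. Fix a $\sigma$ at which neither vanishes. By (6), the network $f_{b_+}-f_{b_-}$ satisfies

$$(\mu_{j-1},\mu_j,\mu_{j+1},\mu_{j+2},\mu_{j+3})=(u_+-u_-,\,0,\,0,\,0,\,v_+-v_-).$$

Perturb its first neuron as in (8). The determinant is $q_+\ne0$, so part 1) of Lemma 2.3 gives the required block. □

**Lemma 2.5:** Let $\psi$ be smooth. If $\psi$ is neither a polynomial nor of the form $Ce^{\alpha x}$, then there is a point at which $\psi\psi'\ne0$ and $s'\ne0$, where $s=\psi\psi''/(\psi')^2$.

*Proof:* Suppose that there is no such point. If $\psi\psi'\equiv0$, then $\psi$ is constant, which is excluded. Let $I$ be a component of the open set $\{\psi\psi'\ne0\}$. By (7), $\psi/\psi'$ is affine on $I$. Hence on $I$ either $\psi=Ce^{\alpha x}$ with $\alpha\ne0$, or $\psi=C|x-x_0|^\nu$ with $\nu\ne0$ and $x_0\notin I$.

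At a finite endpoint of $I$, the product $\psi\psi'$ must vanish. In the exponential case this forces $I=\mathbf R$, which is excluded. In the other case, $I$ is a half-line ending at $x_0$. All derivatives of $\psi$ are bounded near $x_0$, so $\nu$ is a positive integer.

Thus $\psi$ has a zero of finite order at $x_0$, and so $\psi\psi'\ne0$ just beyond $x_0$. The same reasoning applied to that component shows that $\psi$ is a monomial in $x-x_0$ on the opposite half-line too. The two monomials have the same Taylor coefficients at $x_0$. Hence $\psi$ is a polynomial, which is a contradiction. □

**Lemma 2.6:** Let $g$ be analytic and not affine, with $g(x)=o(x^2)$ as $|x|\to\infty$. Then $g^{(j)}$ has a peak for every $j\ge2$. If, in addition, $g$ is not the sum of a periodic function and an affine function, then $g^{(j)}$ has an asymmetric peak for every $j\ge3$.

*Proof:* The function $g$ is not a polynomial, so none of its derivatives vanishes on an interval. For $j\ge2$,

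$$\liminf_{x\to+\infty}|g^{(j)}(x)|=\liminf_{x\to-\infty}|g^{(j)}(x)|=0. \tag{12}$$

Otherwise $g^{(j)}$ would have constant sign and be bounded away from zero on a half-line, and $|g|$ would grow there at least like $|x|^j$.

Take a point at which $g^{(j)}\ne0$. By (12), there are points on both sides of it at which $|g^{(j)}|$ is smaller. A maximum point of $|g^{(j)}|$ between them is a peak.

Now let $j\ge3$, and let $z$ be a peak of $g^{(j-1)}$. Then $g^{(j)}(z)=0$. The same argument gives peaks $b_1<z<b_2$ of $g^{(j)}$. If both are symmetric, then $g^{(j)}$ has period $2(b_2-b_1)$. Integrating $j$ times shows that $g$ is the sum of a periodic function and a polynomial. The growth condition makes this polynomial affine. □

## III. LEAST UPPER BOUND ON THE NUMBER OF HIDDEN NEURONS

We first prove the upper bound. It covers every analytic function in the class of [1], whether monotonic, bell-shaped, or oscillating. It also covers softplus, GELU, SiLU, and Mish, which tend to zero at one infinity and grow linearly at the other.

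**Theorem 3.1:** Let $g$ be a nonconstant analytic function which has a finite limit at one infinity and is bounded, or more generally satisfies $g(x)=o(x^2)$ as $|x|\to\infty$. Then any $N$ distinct samples can be learned with zero error by an SLFN with at most $\lceil N/2\rceil+1$ hidden neurons. That is,

$$L_g(N)\le\lceil N/2\rceil+1. \tag{13}$$

*Proof:* If the sum of a periodic function and an affine function has a finite limit at one infinity, it is constant. Hence both conclusions of Lemma 2.6 hold for $g$. Also, $g$ is neither a polynomial nor an exponential.

We construct, for every even $M\ge2$, a block on $\{0,\dots,M-1\}$ with $M/2+1$ neurons.

*Case 1: $M\equiv2\pmod4$.* We show by induction that the block can also be made active at $M$.

For $M=2$, use the normalized neurons with $j=0$. By Lemma 2.5, there are points $b_1,b_2$ with $s(b_1)\ne s(b_2)$. By (6), the network $f_{b_1}-f_{b_2}$ has $\mu_0=\mu_1=0$ and $\mu_2\ne0$. The upper left $2\times2$ minor of (8) equals one. Part 1) of Lemma 2.3 gives a two-neuron block on $\{0,1\}$ active at $2$.

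Suppose that the block for $M$ has been constructed. Since $M+1\ge3$, the function $g^{(M+1)}$ has an asymmetric peak by Lemma 2.6. Lemma 2.4 gives a two-neuron block on $\{M+1,M+2,M+3\}$ active at $M$ and $M+4$. Join the two blocks by Case 1 of Lemma 2.2. The result is a block on $\{0,\dots,M+3\}$, active at $M+4$, with $M/2+3=(M+4)/2+1$ neurons.

*Case 2: $M\equiv0\pmod4$.* Case 1 gives a block on $\{0,\dots,M-3\}$, active at $M-2$, with $M/2$ neurons. Since $M-2\ge2$, the function $g^{(M-2)}$ has a peak. Part 3) of Lemma 2.3 gives a one-neuron block on $\{M-1\}$ active at $M-2$. Joining the two by Case 1 of Lemma 2.2 gives the required block.

Finally, take $M=2\lceil N/2\rceil$. By Lemma 2.1, $L_g(N)\le L_g(M)\le M/2+1$. □

The matching lower bound comes from counting zeros, a method also used in [8].

**Theorem 3.2:** Let $\mathcal A$ be the class of bounded nonconstant analytic functions which have a limit at one infinity. Then

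$$\lfloor N/2\rfloor+1\;\le\;\max_{g\in\mathcal A}L_g(N)\;\le\;\lceil N/2\rceil+1. \tag{14}$$

In particular, the LUB equals $N/2+1$ for even $N$. It is then attained by $g(x)=1/(1+x^2)$ and by $g(x)=e^{-x^2}$.

*Proof:* The upper bound is Theorem 3.1. For the lower bound, take $x_l=l$ and $t_l=(-1)^l$. A $K$-neuron network $F$ with these signs at the inputs is not identically zero and has at least $N-1$ real zeros.

Let $g(x)=1/(1+x^2)$. Write $F=P/Q$, where $Q$ is the product of the denominators of the neurons with $w_i\ne0$. If all $w_i\neq0$, then $\deg P\le2K-2$. Otherwise $\deg P\le\deg Q\le2K-2$. Hence $N-1\le2K-2$, that is, $K\ge\lfloor N/2\rfloor+1$.

Let $g(x)=e^{-x^2}$. A small perturbation of the $w_i$ preserves the signs at the inputs, so we may assume that the $|w_i|$ are nonzero and distinct. A nonzero linear combination of $K$ Gaussian densities with distinct variances has at most $2K-2$ real zeros [14]. The same inequality follows. □

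We now drop analyticity and all conditions at infinity. A polynomial activation function cannot learn arbitrarily many samples with any number of neurons, so polynomials are excluded.

**Theorem 3.3:** Let $g$ be smooth and not a polynomial.

1. If $g(x)=p(x)+Ce^{\alpha x}$, where $p$ is a polynomial of degree $d$ (with $d=-1$ for $p=0$), then $N-d-1\le L_g(N)\le N$.
2. In every other case, $L_g(N)\le\lceil 2N/3\rceil$.

Moreover, for each $N\ge3$, we have $L_g(N)=N$ if and only if $g(x)=Ce^{\alpha x}$.

*Proof:* Suppose that $g^{(j)}$ is not of the form $Ce^{\alpha x}$. By Lemma 2.5, there is a point $b$ at which the determinant (8) is nonzero. Start from the zero network $f_b-f_b$ and perturb only its first neuron. Part 1) of Lemma 2.3 gives a two-neuron block on $\{j,j+1,j+2\}$. (Subtracting a fixed copy in this way is the doubling argument of [9]–[11].) There is also a one-neuron block on each single order, by part 2) of Lemma 2.3. We join such blocks by Case 2 of Lemma 2.2 and apply Lemma 2.1.

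In case 2), no derivative of $g$ is an exponential, so the two-neuron block exists for every $j$. Write $N=3k+r$ with $0\le r\le2$. Joining $k$ two-neuron blocks and $r$ one-neuron blocks gives $L_g(N)\le2k+r=\lceil2N/3\rceil$.

In case 1), joining $N$ one-neuron blocks gives the upper bound. For the lower bound, recall that a sum $\sum_iP_i(x)e^{\alpha_ix}$, with distinct real $\alpha_i$ and nonzero polynomials $P_i$, has fewer than $\sum_i(1+\deg P_i)$ real zeros [15, Part V]. A $K$-neuron network is the sum of a polynomial of degree at most $d$ and at most $K$ exponentials. If it is not identically zero, it has at most $K+d$ real zeros. Alternating targets therefore force $N-1\le K+d$.

For the last statement, case 1) with $p=0$ gives $L_g(N)=N$. If $g$ is not an exponential, there is a two-neuron block on $\{0,1,2\}$. Joining $N-3$ one-neuron blocks to it gives $L_g(N)\le N-1$. □

## IV. DISCUSSION

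Some regularity is necessary for any saving over the bound of [1]. If $g$ takes only countably many values, as the signum function does, then a hidden neuron has only countably many possible output vectors on given inputs. The targets reachable with $N-1$ neurons lie in a countable union of proper subspaces of $\mathbf R^N$, so $N$ neurons are needed.

Continuity cannot replace analyticity in the unbounded case of Theorem 3.1. The rectified linear function $\max(x,0)$ satisfies all the other hypotheses. A $K$-neuron network with this function has at most $K+1$ linear pieces, so alternating targets require $K\ge N-2$. Replacing it by softplus or GELU thus removes at least about half of the hidden neurons in the worst case.

The limit at one infinity plays a different role here than in [1]. There it makes the hidden layer output matrix nearly triangular. Here it serves only to exclude periodicity, and thereby to supply asymmetric peaks. For bounded analytic functions it can be removed at the cost of at most one more neuron (see the Appendix).

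The results have several limitations. For odd $N$, the two sides of (14) differ by one. The LUB is taken over a class of functions, and a particular function may need fewer neurons, although a smooth one never needs fewer than $N/3$ [10]. For smooth bounded functions that are not analytic, we have proved only the bound $\lceil2N/3\rceil$. We have treated one output neuron; with $N$ or more outputs the target matrix can have rank $N$, and then $N$ hidden neurons are necessary. Finally, the proof gives no closed formula for the weights, and the output weights may be very large.

## V. CONCLUSION

For every bounded nonconstant analytic activation function with a limit at one infinity, an SLFN with one output and $\lceil N/2\rceil+1$ hidden neurons can learn any $N$ distinct samples exactly. For even $N$, no smaller number works for all such functions. Among all smooth nonpolynomial activation functions, the classical bound $N$ is asymptotically sharp only for the sum of a polynomial and one exponential, and for $N\ge3$ it is attained only by the exponential itself.

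## APPENDIX

**Theorem A.1:** For every bounded nonconstant analytic function $g$, we have $L_g(N)\le\lfloor N/2\rfloor+2$.

*Proof:* If $g$ is not periodic, then, being bounded, it is not the sum of a periodic function and an affine function. The proof of Theorem 3.1 applies unchanged.

Let $g$ be periodic with least period $T$. Each derivative of $g$ also has least period $T$. Indeed, if $g^{(j)}$ has period $T'$, then $g$ is the sum of a $T'$-periodic function and a polynomial, and boundedness makes the polynomial constant.

For $j\ge1$, let $z_j$ be the number of distinct zeros of $g^{(j)}$ in one period. Since $g^{(j)}$ has mean zero, $z_j\ge2$. By Rolle's theorem, $z_{j+1}\ge z_j$, with strict inequality if $g^{(j)}$ has a multiple zero. We use two observations.

(a) If $z_j\ge3$, then $g^{(j)}$ has at least three peaks in a period, and so has two peaks at distance at most $T/3$. They cannot both be symmetric, since $g^{(j)}$ would then have a period smaller than $T$. Hence Lemma 2.4 applies at order $j$, and at all higher orders.

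(b) If $a\ge2$ and $z_{a+2}=2$, then all zeros of $g^{(a+1)}$ are simple. Part 3) of Lemma 2.3 then gives a one-neuron block on $\{a+1\}$ active at $a$ and $a+2$.

Start from the two-neuron block on $\{0,1\}$ active at $2$, obtained as in Theorem 3.1. For $a=2,4,\dots$, join the block in (b) by Case 1 of Lemma 2.2, as long as $z_{a+2}=2$. If this never stops, (13) holds.

Otherwise, let $a\ge2$ be the first even number with $z_{a+2}\ge3$. We can still join a one-neuron block on $\{a+1\}$ that is active at $a$. Thus, for each even $M\le a+2$, there is a block on $\{0,\dots,M-1\}$ with $M/2+1$ neurons. This proves the bound for $N\le a+2$. Joining a one-neuron block on $\{a+2\}$ by Case 2 of Lemma 2.2 proves it for $N=a+3$.

For larger $N$, take the block with $M=a+2$. Join to it, by Case 2 of Lemma 2.2, the two-neuron block on $\{a+2,a+3,a+4\}$ given by (a). The result is a block on $\{0,\dots,a+4\}$, active at $a+5$, with $a/2+4$ neurons. By (a), we may continue as in the two cases of Theorem 3.1. For every odd $M\ge a+5$, this gives a block on $\{0,\dots,M-1\}$ with $(M+3)/2$ neurons. Apply Lemma 2.1 with $M=N$ for odd $N$ and with $M=N+1$ for even $N$. □
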